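\documentclass{article}
\usepackage{amsmath,amssymb}

\def\E{{\bf E}}
\def\l{\lambda}
\def\L{\Lambda}
\def\vep{\varepsilon}
\def\G{\Gamma}
\def\cT{{\cal T}}
\def\cE{{\cal E}}
\def\cN{{\cal N}}
\DeclareMathOperator*{\av}{av}

\title{A CASCADE OF ERD\H{O}S--R\'ENYI LIMIT THEOREMS FOR THE NORM OF REGULAR GRAPHS WITH BOUNDED SYMMETRIC WEIGHTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Put i.i.d.\ symmetric bounded weights of non-constant modulus on the edges of a $d$-regular graph with $N$ vertices, $3\le d\le\log^2N$. We find, to leading order, the smallest typical spectral norm that a choice of the graph can give, and we show that random regular graphs attain it. This norm passes through infinitely many transitions, located at the scales $d\asymp(\log N)^{1/k}$. Each is described by a limit theorem of Erd\H{o}s--R\'enyi type. Eigenvalues first leave the support of the semicircle law at $k=\lfloor\pi/(2\arccos(1/b))\rfloor$, where $b$ is the largest modulus of a weight divided by its standard deviation. The method also gives the Lifshitz tail on the Bethe lattice up to a constant factor in the exponent, when the extreme value of the disorder has positive probability.
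\end{abstract}

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be independent copies of a bounded random variable $\xi$, and let
$$
I(s)=\sup_{\beta\ge0}\,[\beta s-\log\E e^{\beta\xi}].
\eqno(1.1)
$$
Erd\H{o}s and R\'enyi \cite{ER} found that the largest of $N$ moving averages of length $d=[C\log N]$ converges almost surely to
$$
\alpha(C)=\sup\{s:\ I(s)\le 1/C\}.
\eqno(1.2)
$$
There is thus a single critical scale. Above it the maximum is close to $\E\xi$, and below it the maximum is close to the top of the support of $\xi$.

Khorunzhy \cite{K} extended (1.2) to sums with a random number of terms and connected it with sparse random matrices. The squared length of a row is such a sum, and the longest row bounds the spectral norm from below. He asked for the limit of the norm of an Erd\H{o}s--R\'enyi graph of mean degree $C\log N$ with symmetric random weights. For bounded weights the answer is now known \cite{ADK,TY}. If $\alpha$ is the largest squared row length, normalized by its typical value, then the norm is asymptotically $2$ for $\alpha\le2$ and $\alpha/\sqrt{\alpha-1}$ for $\alpha>2$. In sparser Erd\H{o}s--R\'enyi graphs the vertices of large degree dominate \cite{BBK}. In all these cases the longest row determines the norm, and $\log N$ is the only critical scale.

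It is also observed in \cite{K} that the maximum of the averages stays bounded as $C\to0$ if the number of terms cannot fluctuate much. We study the matrix problem behind this observation, namely regular graphs with bounded weights. For $d\gg\log N$ the normalized norm tends to $2$ on every $d$-regular graph \cite{BH,ASTY}. For $d=O(\log N)$ this fails on unions of cliques \cite{ASTY}, whereas for weights $\pm1$ it remains true on graphs with few short cycles \cite{MOP}. To our knowledge, the behaviour of the norm below the logarithmic scale was not known for any other bounded symmetric law on a random regular graph. Estimates up to a constant factor cannot describe it, because the normalized norm remains of order one.

We solve this problem for all bounded symmetric laws. Below the logarithmic scale the longest row has saturated, but the norm continues to grow. It climbs an infinite staircase whose steps are at $d^k\asymp\log N$. The staircase is a lower bound for every regular graph and is attained by graphs with few short cycles. The first step need not be at $k=1$. Depending on the law of the weights, the threshold for outliers can be any of the scales $(\log N)^{1/k}$.

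Section 2 contains the statements, and Sections 3 and 4 the proofs. Consequences for random graphs and random operators are collected in Section 5.

\section{Main results and discussion}

Fix a symmetric random variable $w$ with
$$
\E w^2=1,\qquad 1<b:=\operatorname{ess\,sup}|w|<\infty .
$$
Let $\G=\G_N$ be a simple $d$-regular graph on $N$ vertices, where $3\le d=d(N)\le\log^2N$, and put $q=d-1$. Attach independent copies $w_{xy}=w_{yx}$ of $w$ to the edges of $\G$. The matrix $W$ has the entries $w_{xy}/\sqrt q$ on the edges and zero elsewhere. Limits are taken as $N\to\infty$, possibly along a subsequence, and ``w.h.p.'' means with probability tending to one. The upper bounds need the following condition.

\medskip
{\bf (F)} {\it Every ball of radius $\lceil(\log\log N)^6\rceil$ in $\G$ contains at most one cycle.}
\medskip

\noindent A uniformly random $d$-regular graph satisfies (F) w.h.p.\ (see Section 5).

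From now on $I$ is the function (1.1) for $\xi=w^2$. It vanishes for $s\le1$. It is finite, continuous and strictly increasing on $[1,b^2)$, and it tends to $I(b^2)\le\infty$ at $b^2$. By Hoeffding's lemma,
$$
I(s)\ge 2(s-1)_+^2/b^4 .
\eqno(2.1)
$$

For $\l\ge2$ let $m=(\l-\sqrt{\l^2-4})/2$, so that $m=1/(\l-m)$. Define the convex increasing map
$$
T(z)=\frac{b^2}{\l-z}\quad(z<\l),\qquad T(z)=+\infty\quad(z\ge\l),
$$
and denote its iterates by $T^j$. Let $\L_k$ be the norm of the half-infinite Jacobi matrix with zero diagonal whose off-diagonal entries are $b$ ($k$ times), followed by $1,1,\dots$ Then $2=\L_0\le\L_1\le\dots$ and $\L_k\to2b$. Schur complements show that for $\l>2$
$$
\l>\L_k\iff T^k(m)<\l .
\eqno(2.2)
$$
In particular $\L_{k+1}>\L_k$ whenever $\L_k>2$.

For $k\ge1$, $\l>\L_{k-1}$ and $t\ge0$ put $F_k(s)=T^{k-1}(sm)$ and
$$
\Phi_k(t,\l)=\sup\Big\{\int F_k\,d\mu:\ \int I\,d\mu\le t\Big\},
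\eqno(2.3)
$$
where $\mu$ runs over finitely supported probability measures on $[1,b^2]$. Finally, let
$$
L_k(C)=\inf\{\l>\L_{k-1}:\ \Phi_k(1/C,\l)<\l\},\qquad 0<C\le\infty .
\eqno(2.4)
$$
The function $\Phi_k$ lies between $F_k(1)=T^{k-1}(m)$ and $F_k(b^2)=T^k(m)$. It is non-increasing in $\l$ and is concave and non-decreasing in $t$. It is continuous in $t$, at $t=0$ because of (2.1). Hence $L_k$ is non-increasing, $L_k(\infty)=\L_{k-1}$, and $L_k(C)\to\L_k$ as $C\to0$.

\vskip0.3cm
{\bf Theorem 2.1.} {\it Let $k\ge1$ be fixed and suppose that
$$
d^k/\log N\to C\in(0,\infty],\qquad d^{k-1}/\log N\to0 .
$$

{\bf i)} For any graphs $\G_N$ and any $\vep>0$, w.h.p.\ $\|W\|\ge L_k(C)-\vep$.

{\bf ii)} If {\rm(F)} holds, then $\|W\|\to L_k(C)$ in probability.}
\vskip0.3cm

Under (F) the norm therefore equals $\L_k+o(1)$ on the whole range $(\log N)^{1/(k+1)}\ll d\ll(\log N)^{1/k}$. The next theorem describes the top of the staircase and includes fixed $d$.

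\vskip0.3cm
{\bf Theorem 2.2.} {\it Suppose that $R:=\log\log N/\log q\to\infty$. There is a constant $K$, depending only on the law of $w$, with the following properties.

{\bf i)} For any graphs $\G_N$ and any $\vep>0$, w.h.p.\ $\|W\|\ge2b-\vep$. If $\Pr\{|w|=b\}>0$, then w.h.p.
$$
\|W\|\ge 2b\cos\frac{\pi}{R-K}.
\eqno(2.5)
$$
If we only assume that $\Pr\{|w|\ge b-\vep\}\ge\exp(-\vep^{-c})$ for some $c$ and all small $\vep$, then {\rm(2.5)} holds with $K\log R$ in place of $K$.

{\bf ii)} If {\rm(F)} holds, then w.h.p.}
$$
\|W\|\le 2b\cos\frac{\pi}{R+K}.
\eqno(2.6)
$$

Every sequence $d(N)$ has a subsequence to which one of these theorems applies. They can thus be used to decide how sparse a regular pattern without outliers can be. Put
$$
\omega=\arccos\frac1b,\qquad k_*=\Big\lfloor\frac{\pi}{2\omega}\Big\rfloor,\qquad
C_*=\inf\{C\le\infty:\ L_{k_*}(C)=2\}.
$$

{\bf Corollary 2.3.} {\it Let $3\le d\le\log^2N$, with $Nd$ even. There exist $d$-regular graphs for which $\|W\|\to2$ in probability if and only if
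$$
\liminf_{N\to\infty}\ d^{\,k_*}/\log N\ \ge\ C_* .
\eqno(2.7)
$$
In that case random regular graphs have this property. The constant $C_*$ is positive. It is finite exactly when $\pi/(2\omega)$ is not an integer.}
\vskip0.3cm

Let us explain the formulas. A ball of radius $j$ has about $d^j$ edges. When $d^k\sim C\log N$, there are vertices around which the first $k-1$ generations of edges all have modulus close to $b$. The $k$-th generation is subject to an Erd\H{o}s--R\'enyi constraint, and the later ones are typical on average.

For $k=1$ the function $F_1$ is linear and $\Phi_1(1/C,\l)=\alpha(C)m$. So $L_1(C)$ is the function of $\alpha(C)$ recalled in the Introduction. If $b^2>2$, then $k_*=1$ and $C_*=1/I(2)$. If $b^2\le2$, nothing happens to the norm at the logarithmic scale.

For $k\ge2$ it can pay to spend the deviation unevenly among the branches, and this is why a measure appears in (2.3). Suppose that $w^2$ equals $1.9$ with probability $0.1$ and $0.9$ otherwise. At $\l=2$ we have $F_2(s)=1.9/(2-s)$. A point mass with $\int F_2\,d\mu\ge2$ costs at least $I(1.05)>0.012$. The measure with mass $0.0031$ at $1.9$ and the rest at $1.025$ satisfies the same inequality at a cost below $0.011$.

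The law of $w$ may have an atom at zero. The rows then contain a random number of terms, as in \cite{K}. For instance, keep each edge with probability $p$ and give it a random sign, so that $b^2=1/p$. The threshold (2.7) is at the scale $\log N$ for $p<1/2$, at $(\log N)^{1/2}$ for $1/2\le p<3/4$, at $(\log N)^{1/3}$ for $3/4\le p<\cos^2(\pi/8)$, and so on.

The upper bounds rest on the following comparison, in which the graph and the weights are arbitrary. We write $A_B$ for the restriction of a matrix $A$ to a set of vertices $B$, and $B(x,r)$ for a ball.

\vskip0.3cm
{\bf Theorem 2.4.} {\it Let $A$ be the weighted adjacency matrix of a simple graph with $N\ge16$ vertices, degrees at most $d$ and non-negative weights. Let $X$ be obtained from $A$ by giving the edges independent uniform signs. For an integer $r\ge2\log\log N$ put $\rho_r=\max_x\|A_{B(x,r)}\|$. Then, with probability at least $1-1/N$,
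$$
\|X\|\le\rho_r\exp\Big\{\frac{K}{\log N}+\frac{K\log\log N\,\log(d\log N)}{r}\Big\},
\eqno(2.8)
$$
where $K$ is an absolute constant.}
\vskip0.3cm

Bilu and Linial \cite{BL} bounded the norm of a signing through local density, with a logarithmic loss. Mohanty, O'Donnell and Paredes \cite{MOP} obtained the sharp constant for unweighted regular graphs under a condition like (F). O'Donnell and Wu \cite{OW} treated matrix weights that are constant on each of finitely many types of edges. We need weights that vary freely from edge to edge, since the rare regions determine the norm.

\section{Proof of Theorem 2.4}

Fix an even $\ell\ge2$ and put $h=\lfloor r/2\rfloor$ and $\eta=\ell^{1/h}-1$. The weight of a walk is the product of the entries of $A$ over its steps. Call a closed walk {\it even} if it uses each edge an even number of times. Then $\E\operatorname{Tr}X^\ell$ is the total weight of the even walks of length $\ell$. We shall prove that
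$$
\E\operatorname{Tr}X^\ell\le N\ell^3(2d\ell^4)^{\eta\ell}\rho_r^{\,\ell}.
\eqno(3.1)
$$
For $\ell=2\lceil\log^2N\rceil$ we have $\eta=O(\log\log N/r)$, so (2.8) follows from (3.1) by Markov's inequality.

{\it Clusters.} Let $\gamma$ be an even walk. We partition its vertices by the standard ball-growing procedure \cite{Aw}. Let $U$ be the set of vertices not yet assigned, pick $v\in U$, and put $U_j=U\cap B(v,j)$. Let $M_j$ be the number of steps of $\gamma$ with both ends in $U_j$. At most $M_{j+1}-M_j$ steps join $U_j$ to $U\setminus U_j$.

If $M_1=0$, make $\{v\}$ a cluster. Otherwise $1\le M_1\le M_{h+1}\le\ell$, so $M_{j+1}\le(1+\eta)M_j$ for some $1\le j\le h$, and we make $U_j$ a cluster. Remove the cluster from $U$ and repeat. Two vertices of the same cluster are at distance at most $r$. The chosen numbers $M_j$ add up to at most $\ell$. Hence the number $\nu$ of {\it crossing} steps, those which join different clusters, is at most $\eta\ell$.

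{\it Regluing.} The walks with $\nu=0$ have total weight at most $N\rho_r^\ell$. Let $\nu>0$ and read $\gamma$ cyclically. Deleting the crossing steps leaves $\nu$ pieces, possibly of length zero. Each piece lies in one cluster and has two ends.

Since $\gamma$ is even, the crossing steps can be grouped in pairs that use the same edge. A pair on the edge $\{u,v\}$ is adjacent to two ends of pieces at $u$ and to two at $v$. Glue together the two ends at $u$, and also the two at $v$. Every end is glued exactly once. So the pieces, some of them reversed, form closed walks $\gamma_1,\dots,\gamma_c$ with $c\le\nu$ and total length $\ell-\nu$. Each $\gamma_i$ lies in one cluster.

The crossing steps link the $\gamma_i$ into a connected family, because they link consecutive pieces of $\gamma$. We can therefore order the $\gamma_i$ and choose their starting points so that each $\gamma_i$ with $i\ge2$ starts at a neighbour of a vertex of an earlier one.

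{\it Counting.} Fix $\nu$. There are at most $\ell^{\nu+1}$ choices of $c$ and of the lengths $\ell_1,\dots,\ell_c$. The start of $\gamma_1$ has $N$ choices. Given the earlier walks, the start of $\gamma_i$ has at most $\ell d$ choices. Given its start $x$, the total weight of all possible $\gamma_i$ is at most
$$
\big(A_{B(x,r)}^{\ell_i}\big)_{xx}\le\rho_r^{\ell_i}.
$$
Each deleted step has weight at most $\rho_r$.

To recover $\gamma$ from $\gamma_1,\dots,\gamma_c$, it suffices to list the initial position, direction and length of each piece, and then to mark the origin of $\gamma$. This leaves at most $(2\ell^2)^\nu\ell$ possibilities. The walks with a given $\nu$ thus have total weight at most $N\ell^2(2d\ell^4)^\nu\rho_r^\ell$. The even number $\nu$ takes at most $\ell$ values, and (3.1) follows. \hfill$\Box$

\section{Proof of Theorems 2.1 and 2.2}

We begin with the estimates from above. Let $A=(|W_{xy}|)$, and let $r$ be the radius in (F). Since $w$ is symmetric, we may condition on $A$ and apply Theorem 2.4. We obtain that w.h.p.
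$$
\|W\|\le\big(1+O((\log\log N)^{-4})\big)\max_x\|A_{B(x,r)}\| .
\eqno(4.1)
$$
The norm on a ball will be estimated by a familiar form of the Schur test.

\vskip0.3cm
{\bf Lemma 4.1.} {\it Let the edges of a graph be oriented from parent to child so that each vertex has at most one parent. Let $a_y$ be the weight of the edge entering $y$. Suppose that numbers $z_x<\l$ satisfy
$$
\sum_{y\ {\rm child\ of}\ x}\frac{a_y^2}{\l-z_y}\le z_x+\delta\qquad\text{for all }x .
$$
Then the weighted adjacency matrix has norm at most $\l+\delta$.}

{\it Proof.} Sum the inequality $2|a_yf_xf_y|\le a_y^2f_x^2/(\l-z_y)+(\l-z_y)f_y^2$ over the edges. \hfill$\Box$
\vskip0.3cm

Let $B$ be a finite connected graph with degrees at most $d$ and at most one cycle. If $B$ is a tree, orient it away from a leaf. Otherwise orient its cycle cyclically and the other edges away from the cycle. Each vertex then has at most one parent and at most $q$ children. We {\it complete} $B$ by attaching infinite trees with new independent weights, so that each vertex has exactly $q$ children. The descendants of a vertex not on the cycle form a $q$-ary tree with i.i.d.\ weights.

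We write $w_y$ for the weight of the edge entering $y$, $D_j(x)$ for the $j$-th generation below $x$, and $\av$ for an arithmetic mean. Put $S_x=\av_{y\in D_1(x)}w_y^2$. Each ball in (4.1) has $N^{o(1)}$ vertices, so the union bounds below involve $N^{1+o(1)}$ events.

\vskip0.3cm
{\it Proof of Theorem 2.1 ii).} Here $q\to\infty$. Deleting one edge from a ball changes the norm by at most $b/\sqrt q$, so we may assume that each ball $B$ is a tree. Fix $\l>L_k(C)$, and choose $t>1/C$ such that $g:=\l-\Phi_k(t,\l)>0$.

Chernoff's inequality gives $\Pr\{qI(S_v)\ge u\}\le e^{-u}$. Hence $\E e^{(1-\delta)qI(S_v)}\le1/\delta$ for $0<\delta<1$. By independence, for fixed $j\ge0$ and $u>0$,
$$
\Pr\Big\{\av_{v\in D_j(x)}I(S_v)>u\Big\}\le\exp\{-(u+o(1))q^{j+1}\}.
$$
Thus for any $\vep>0$, w.h.p., all vertices $x$ of all balls $B$ satisfy
$$
\av_{v\in D_{k-1}(x)}I(S_v)\le t,\qquad \av_{v\in D_k(x)}I(S_v)\le\vep^2 .
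\eqno(4.2)
$$

On the completed tree define
$$
z^0_x=m,\qquad z^j_x=\av_{y\in D_1(x)}\frac{w_y^2}{\l-z_y^{j-1}},\qquad 1\le j\le k .
$$
For $j\le k-1$ we have $z^j\le T^j(m)\le T^{k-1}(m)\le\l-g$ at every vertex. Also $z^1_x=mS_x$. Since $T$ is convex and increasing, Jensen's inequality and induction give
$$
z^j_x\le\av_{v\in D_{j-1}(x)}F_j(\max(S_v,1)),\qquad 1\le j\le k .
$$
The first bound in (4.2) now shows that $z^k_x\le\Phi_k(t,\l)=\l-g$ for all $x\in B$.

Next we check that one more iteration changes little. The function $z\mapsto w_y^2/(\l-z)$ is increasing and has derivative at most $b^2/g^2$ for $z\le\l-g$. Using this $k$ times, we find for $x\in B$ that
\begin{align*}
\frac1q\sum_{y\in D_1(x)\cap B}\frac{w_y^2}{\l-z_y^k}-z^k_x
&\le\frac{b^2}{g^2}\av_{y\in D_1(x)}(z^k_y-z^{k-1}_y)_+\\
&\le\Big(\frac{b^2}{g^2}\Big)^k\av_{v\in D_k(x)}m(S_v-1)_+ .
\end{align*}
By (2.1) and the second bound in (4.2), the right-hand side is $O(\vep)$. Lemma 4.1 gives $\|A_B\|\le\l+O(\vep)$ for all balls. Together with (4.1) this proves the upper bound. The matching lower bound is item i), proved below. \hfill$\Box$

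\vskip0.3cm
For Theorem 2.2 we again use convexity, now along a random line of descent. Consider an oriented weighted graph in which every vertex has $q$ children and at most one parent. Choose $\kappa\in(0,1)$ with $p_0:=\Pr\{w^2\le(1-\kappa)b^2\}>0$. Call a vertex $y$ {\it weak} if $w_y^2\le(1-\kappa)b^2$.

Starting at $x$, move repeatedly to a uniformly chosen child. Let $\tau\ge1$ be the first step that arrives at a weak vertex. Denote the average over this descent, with the weights fixed, by $\langle\cdot\rangle_x$. Fix $\theta\in(1,4/3]$ such that
$$
p_0e^\theta+(1-p_0)e^{2\theta}\le e^2,
$$
and put $\Theta_x=\langle\theta^\tau\rangle_x$.

\vskip0.3cm
{\bf Lemma 4.2.} {\it Let $q\ge2$ and let $h\ge0$ be an integer.

{\bf i)} On a $q$-ary tree with i.i.d.\ weights, $\Pr\{\Theta_x>3\theta^h\}\le\exp(-q^h)$.

{\bf ii)} There is an integer $K_0$, depending only on $\kappa$ and $\theta$, such that
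$$
\|A_B\|\le2b\cos\frac{\pi}{h+K_0}
$$
for every set $B$ of vertices on which $\Theta_x\le12\theta^h$.}

{\it Proof.} i) Let $\Theta^n_x=\langle\theta^{\min(\tau,n)}\rangle_x$, so that $\Theta^0_x=1$. The variable $\Theta^{n+1}_x$ is $\theta/q$ times a sum of $q$ independent terms. The term of a child $y$ is $1$ if $y$ is weak and $\Theta^n_y$ otherwise. Suppose that $\E\exp\Theta^n\le e^2$. Since $\theta\le q$, two applications of Jensen's inequality give
$$
\E\exp\Theta^{n+1}\le\big(p_0e^{\theta/q}+(1-p_0)e^{2\theta/q}\big)^q\le p_0e^\theta+(1-p_0)e^{2\theta}\le e^2 .
$$
Hence $\E\exp\Theta_x\le e^2$. Now $\Theta_x\le\theta^h\av_{v\in D_h(x)}\Theta_v$, and the $q^h$ variables in this mean are independent. Their sum exceeds $3q^h$ with probability at most $\exp(2q^h-3q^h)$.

ii) Divide the weights by $b$. Put $n=h+K_0$, $\l=2\cos(\pi/n)$ and $G(z)=1/(\l-z)$. The orbit of $0$ under $G$ is the increasing sequence
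$$
u_j=\frac{\sin(j\pi/n)}{\sin((j+1)\pi/n)},\qquad 0\le j\le n-2 .
$$
For fixed $i\ge2$ and $n\to\infty$ we have $u_i\to i/(i+1)$ and $u_{n-i}\to i/(i-1)$. We can therefore fix $i\ge3$ such that, for all large $n$, the point $Z=u_{n-i}<\l$ satisfies
$$
G'(Z)=G(Z)^2\le\theta,\qquad(1-\kappa)G(Z)\le u_i .
\eqno(4.3)
$$

Let $\tilde G$ coincide with $G$ on $[0,Z]$ and with its tangent at $Z$ on $[Z,\infty)$. This function is convex, increasing and $\theta$-Lipschitz. The orbit $\tilde u_j$ of $0$ under $\tilde G$ agrees with $u_j$ for $j\le n-i$, and each of its increments is at most $\theta$ times the preceding one. The increment at $j=n-2i$ is at most $2$. Therefore
$$
\tilde u_j\le u_{n-2i}+\frac{2\,\theta^{\,j-n+2i}}{\theta-1}\qquad\text{for all }j\ge0 .
$$

Define $z_x=\langle\tilde u_{i+\tau-1}\rangle_x$. For $x\in B$ we obtain
$$
z_x\le u_{n-2i}+\frac{24\,\theta^{\,3i-K_0}}{\theta-1}\le Z .
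$$
The last inequality holds for large $K_0$, because $u_{n-i}-u_{n-2i}$ has a positive limit.

Condition on the first step of the descent. Then $z_x$ is the mean, over the children $y$ of $x$, of non-negative terms. The term of $y$ is $u_i$ if $y$ is weak and $\langle\tilde G(\tilde u_{i+\tau-1})\rangle_y$ otherwise. For $y\in B$ this term is at least $w_y^2G(z_y)$. This follows from (4.3) in the first case and from Jensen's inequality in the second. So Lemma 4.1 applies on $B$ with $\delta=0$. \hfill$\Box$

\vskip0.3cm
{\it Proof of Theorem 2.2 ii).} Take $h=\lceil R\rceil+1$, so that $q^h\ge2\log N$. Complete each ball. By Lemma 4.2 i), w.h.p.\ $\Theta_x\le3\theta^h$ for all vertices of all balls and for their children, apart from those on a cycle. A descent that starts on the cycle leaves it at step $j$ with probability at most $2^{1-j}$. So on the cycle
$$
\Theta_x\le3\theta^h\sum_{j\ge1}2^{1-j}\theta^j\le12\theta^h .
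$$
Now apply Lemma 4.2 ii) and (4.1). The relative error in (4.1) is $O(R^{-4})$, and increasing $K$ by one absorbs it. \hfill$\Box$

\vskip0.5cm
We turn to the estimates from below, in which $\G$ is an arbitrary regular graph. As in the usual proof of the Alon--Boppana bound, we count walks on the covering tree. A correlation inequality shows that short cycles cannot make the rare configurations less likely.

Let $\cT$ be the rooted $q$-ary tree of depth $n$ with i.i.d.\ weights, and let $A_\cT$ have the entries $|w_y|/\sqrt q$. Call an event $\cE$ {\it admissible} if $\cE=\bigcap_v\cE_v$, where $\cE_v$ is an increasing condition on the variables $w_y^2$, $y\in D_1(v)$.

\vskip0.3cm
{\bf Lemma 4.3.} {\it Let $|\cT|\le(\log N)^{O(1)}$, and let $\cE$ be admissible with $\Pr(\cE)\ge N^{-1+\delta}$ for a fixed $\delta>0$. Suppose that $\|A_\cT\|\ge\l\ge1$ for all weights in $\cE$. Then w.h.p.}
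$$
\|W\|\ge\l\big(1-O((\log\log N)^{-4})\big).
$$

{\it Proof.} Fix a vertex $x$ and let $B=B(x,n)$. The non-backtracking paths from $x$ that avoid one fixed initial edge define a locally injective map from $\cT$ to $B$. Pull the weights of $\G$ back to $\cT$. The edges from a vertex to its children have distinct images, so each $\cE_v$ keeps its probability. By the Harris inequality \cite{H}, the pulled-back weights belong to $\cE$ with probability at least $\prod_v\Pr(\cE_v)\ge N^{-1+\delta}$.

Fix moduli $|w_e|$ for which this happens, and let $\ell=2\lceil(\log\log N)^5\rceil$. Some vertex $v$ has $(A_\cT^\ell)_{vv}\ge\l^\ell/|\cT|$. Distinct closed walks from $v$ in $\cT$ project to distinct even walks in $B$ of the same weight. So the mean of $\|W_B\|^\ell$ over the signs is at least $\l^\ell/|\cT|$. Since $\|W_B\|\le bd$, the inequality
$$
\|W_B\|\ge\l\,(2|\cT|)^{-1/\ell}
\eqno(4.4)
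$$
has conditional probability at least $(bd)^{-\ell}/(2|\cT|)=N^{-o(1)}$.

A ball of radius $2n$ has at most $3|\cT|^2$ vertices. Hence $\G$ contains $N^{1-o(1)}$ disjoint balls of radius $n$. Their weights are independent, so w.h.p.\ one of them satisfies (4.4). Finally, $\|W\|\ge\|W_B\|$. \hfill$\Box$

\vskip0.3cm
{\it Proof of Theorem 2.1 i).} Let $\mu=\sum_i\mu_i\delta_{s_i}$ be a probability measure on $[1,b^2]$ with $\int I\,d\mu\le1/C$. If $k\ge2$, give type $i$ to $\mu_iq+O(1)$ children of the root and to their descendants. If $k=1$, we may take $\mu$ to be a point mass, because $F_1$ is linear and $I$ is convex. All vertices then have the same type.

Fix $n>k$ and a small $\vep>0$. Let $\cE$ be the admissible event that
\begin{itemize}
\item $w_y^2\ge b^2-\vep$ for all $y$ of depth $1,\dots,k-1$;
\item $S_v\ge s_i-\vep$ for all $v$ of depth $k-1$ and type $i$;
\item $S_v\ge1-\vep$ for all $v$ of depth $k,\dots,n-1$.
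\end{itemize}
The three conditions are independent. The first has probability $\exp(-O(q^{k-1}))=N^{-o(1)}$. The third has probability at least $1-2q^ne^{-cq}\to1$, and so does the second if $\mu=\delta_1$. If $\mu\ne\delta_1$, then $C<\infty$. By Cram\'er's theorem \cite{DZ} the second condition then has probability at least
$$
\exp\Big\{-q^k\Big(\sum_i\mu_iI(s_i-\vep)+o(1)\Big)\Big\},
$$
and the sum here is strictly less than $1/C$. In every case $\Pr(\cE)\ge N^{-1+\delta}$ for some $\delta>0$.

Suppose that $\l>\|A_\cT\|$. Gaussian elimination of $\l-A_\cT$, starting at the leaves, has positive pivots $\l-z_v$. Here $z_v=0$ at the leaves, and elsewhere
$$
z_v=\av_{y\in D_1(v)}\frac{w_y^2}{\l-z_y}.
\eqno(4.5)
$$

First take $\mu=\delta_1$. Consider the Jacobi matrix of size $n+1$ whose squared off-diagonal entries are $b^2-\vep$ ($k-1$ times) and then $1-\vep$. By the monotonicity of (4.5), on $\cE$ its pivots are at least those of the tree, so they are positive too. Hence $\|A_\cT\|$ is at least the norm of this matrix, which tends to $\L_{k-1}$ as $n\to\infty$ and $\vep\to0$. By Lemma 4.3 this settles the case $L_k(C)=\L_{k-1}$.

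Now let $\L_{k-1}<\l<L_k(C)$. Then $\Phi_k(1/C,\l)>\l$, so we can choose $\mu$ with $\int F_k\,d\mu>\l$. Suppose that $\cE$ holds and $\|A_\cT\|<\l$. Iterating (4.5) gives $z_v\ge m-o(1)$ at depth $k$. It then gives $z_v\ge s_im-o(1)$ at depth $k-1$, and finally
$$
z_{\rm root}\ge\int F_k\,d\mu-o(1).
$$
These errors are deterministic and tend to zero as $n,q\to\infty$ and $\vep\to0$. For suitable fixed $n$ and $\vep$, the pivot at the root is therefore negative for large $N$, which is a contradiction. So $\|A_\cT\|\ge\l$ on $\cE$, and Lemma 4.3 completes the proof. \hfill$\Box$

\vskip0.3cm
{\it Proof of Theorem 2.2 i).} Let $p_\vep=\Pr\{|w|\ge b-\vep\}$ and
$$
n=\lfloor R-\log_2(4+4\log(1/p_\vep))\rfloor .
$$
The tree $\cT$ has at most $2q^n\le\log N$ vertices. The admissible event that all its weights have modulus at least $b-\vep$ has probability at least $N^{-1/2}$. On this event radial test functions give
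$$
\|A_\cT\|\ge2(b-\vep)\cos\frac{\pi}{n+2}.
\eqno(4.6)
$$
The three assertions follow from Lemma 4.3 with $\vep$ fixed, $\vep=0$ and $\vep=R^{-3}$ respectively. \hfill$\Box$

\section{Applications to random graphs and random operators}

{\it Random regular graphs.} If (F) fails, then $\G$ has a subgraph with $v\le4r+1$ vertices and $v+1$ edges. Indeed, take two edges of a ball that lie outside its breadth-first tree, together with the tree paths from their ends to the centre.

The standard switching estimate \cite{M} says that a uniformly random $d$-regular graph with $d=o(N)$ contains a given set of $e=o(N)$ edges with probability at most $(2d/N)^e$. So (F) fails with probability at most
$$
\sum_{v\le4r+1}N^vv^{2v+2}(2d/N)^{v+1}=N^{-1+o(1)} .
$$
Thus both bounds in Theorems 2.1 and 2.2 hold for random regular graphs.

\vskip0.3cm
{\it Proof of Corollary 2.3.} At $\l=2=2b\cos\omega$ we have $m=1$. As long as $j\omega<\pi/2$, induction gives
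$$
T^j(1)=b\,\frac{\cos(j-1)\omega}{\cos j\omega},\qquad
2-T^j(1)=b\,\frac{\cos(j+1)\omega}{\cos j\omega}.
$$
By (2.2), $\L_j>2$ if and only if $(j+1)\omega>\pi/2$, that is, $j\ge k_*$. Hence $L_k\equiv2$ for $k<k_*$ and $L_k>2$ for $k>k_*$. Since $L_{k_*}(C)\to\L_{k_*}>2$ as $C\to0$, we have $C_*>0$. The continuity of $\Phi_{k_*}$ in $t$ gives $L_{k_*}(C_*)=2$. The criterion (2.7) now follows from Theorems 2.1 and 2.2 by passing to subsequences.

If $k_*\omega<\pi/2$, then at $\l=2$ the function $F_{k_*}$ is Lipschitz on $[1,b^2]$ and $F_{k_*}(1)<2$. By (2.1), $L_{k_*}(C)=2$ for large $C$. If $k_*\omega=\pi/2$, then at $\l=2$ we have $F_{k_*}(s)>2$ for every $s>1$. So $L_{k_*}(C)>2$ for every finite $C$. \hfill$\Box$

\vskip0.3cm
{\it Signings of irregular graphs.} Marcus, Spielman and Srivastava \cite{MSS} proved that every graph has a signing whose largest eigenvalue is at most the norm of its universal cover. When there are few short cycles, a random signing nearly achieves this bound at both ends of the spectrum.

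\vskip0.3cm
{\bf Corollary 5.1.} {\it In Theorem 2.4, let the degrees be at most $\log^2N$ and let {\rm(F)} hold. Let $\tilde A$ be the lift of $A$ to the universal cover. Then w.h.p.\ $\|X\|\le(1+o(1))\|\tilde A\|$.}

{\it Proof.} It suffices to show that $\rho_r\le\|\tilde A\|$. A ball without a cycle embeds in the cover. In a ball with one cycle, oriented as in Section 4, each vertex $y$ has a parent. Lift the edge entering $y$ to the cover, delete it, and keep the component containing the lift of $y$. For $\l>\|\tilde A\|$, let $1/(\l-z_y)$ be the diagonal entry at that lift of the resolvent of this component. By the Schur complement formula, the $z_y$ satisfy Lemma 4.1 with $\delta=0$. \hfill$\Box$

\vskip0.3cm
{\it Lifshitz tails.} Fix $d\ge3$ and consider a random operator $H$ on the infinite $d$-regular tree with root $o$. Let $\cN(\l)=\E\langle\delta_o,{\bf 1}_{(\l,\infty)}(H)\delta_o\rangle$. Bapst and Semerjian \cite{BS} studied the doubly exponential decay of $\cN$ at the spectral edge. For the Anderson model, Hoecker-Escuti and Schumacher \cite{HS} proved that $\log|\log\cN|=\delta^{-1/2+o(1)}$ at distance $\delta$ from the edge. Lemma 4.2 determines this quantity up to a bounded term.

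\vskip0.3cm
{\bf Corollary 5.2.} {\it Let $H=W$, where $\Pr\{|w|=b\}>0$. Then, as $\delta\downarrow0$,
$$
\log|\log\cN(2b-\delta)|=\pi\sqrt{b/\delta}\,\log q+O(1).
\eqno(5.1)
$$
The same formula holds with $b=1$ if $H$ is the adjacency operator divided by $\sqrt q$, plus a bounded i.i.d.\ potential $V\le0$ with $0<\Pr\{V_o=0\}<1$.}

{\it Proof.} Write $\l=2b-\delta=2b\cos\phi$, so that $1/\phi=\sqrt{b/\delta}+o(1)$. Let $P={\bf 1}_{(\l,\infty)}(H)$, and first take $H=W$.

Put $h=\lfloor\pi/\phi\rfloor-K_0$. Call $x$ good if $\Theta_x\le3\theta^h$ for each of the $d$ choices of its parent. Let $Q$ be the projection on the functions supported on good vertices. Orient the tree so that the parents lead to a fixed end. Lemma 4.2 ii) gives $QHQ\le\l$, so the ranges of $P$ and $Q$ intersect trivially. The functional $\E\langle\delta_o,\,\cdot\,\delta_o\rangle$ is a normalized trace on the von Neumann algebra of equivariant random operators \cite[Section 5]{AL}. The traces of $P$ and $Q$ therefore add up to at most $1$. This gives $\cN(\l)\le d\exp(-q^h)$.

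Conversely, fix a $q$-ary subtree $\cT$ of depth $n=\lceil\pi/\phi\rceil$. With probability $\exp(-O(q^n))$ all its weights have modulus $b$. Signs on a tree can be removed by a diagonal conjugation. So on this event (4.6) gives a unit vector $f$ supported on $\cT$ with $\langle f,Hf\rangle\ge\l+cn^{-3}$. Since $H\le2b$, we get
$$
\sum_{x\in\cT}P_{xx}\ge\|Pf\|^2\ge cn^{-3}/(2b).
$$
Taking expectations yields $\cN(\l)\ge\exp(-O(q^n))$, and (5.1) follows.

For the Anderson model, the lower bound uses the event that $V=0$ on $\cT$. For the upper bound, fix $v>0$ with $\Pr\{V_o\le-v\}>0$, call $y$ weak if $V_y\le-v$, and put $1-\kappa=2/(2+v)$. In the proof of Lemma 4.1 replace $\l-z_y$ by $\l-z_y-V_y$, which cancels the potential term of $\langle f,Hf\rangle$. The quantity $1/(\l-z_y-V_y)$ is at most $G(z_y)$, and at most $(1-\kappa)G(z_y)$ if $y$ is weak. These are the only properties of $w_y^2G(z_y)$ used in Lemma 4.2. So again $QHQ\le\l$. \hfill$\Box$

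\vskip0.3cm
Two questions remain open. The symmetry of $w$ was used in (4.1) and in Lemma 4.3, and we do not know whether all our results hold for every centred law. It would also be interesting to treat unsigned graphs with random degrees. For those, Dogon and Maor \cite{DM} argue heuristically that rare regular subtrees produce a correction of order $(\log\log N)^{-2}$ to the second eigenvalue, and they ask whether this order is sharp. Theorem 2.2 gives that order and its constant in the weighted model, but it does not cover theirs.

\end{document}
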